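# Minimax Spectral Density Estimation of Gaussian and Linear Functional Time Series under Hilbert–Schmidt Dependence Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak dependence of a functional time series is commonly expressed through summability of its cumulant kernels in the Hilbert–Schmidt norm. For autocovariances that are summable with weight $|h|^p$, $p\ge1$, flat-top estimators have been stated to attain an integrated mean square error (IMSE) of order $T^{-2p/(2p+1)}$. We show that their IMSE can instead diverge, already for a Gaussian autoregression, and that the cumulant conditions alone guarantee no rate for any estimator. For Gaussian series, and for a class of non-Gaussian linear series, we then determine what is attainable. Given bounds on the weighted sum and on the total variance, the minimax squared error is of exact order $T^{-2p/(2p+3)}$ at a single frequency, $T^{-(2p+1)/(2p+3)}$ for the IMSE, and $T^{-(2p+2)/(2p+3)}$ for an autocovariance operator. One positive semi-definite estimator attains the first two rates with no logarithmic loss, knowing only an upper bound on $p$. It weights each periodogram ordinate by a noise level measured on a separate stretch of the data. We also find how integrable the trace of the spectral density must be for the classical rate to hold up to logarithms.

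**Keywords:** Functional time series; spectral density operator; cumulant condition; flat-top kernel; minimax rate; data-dependent bandwidth

## 1 Introduction

The second-order analysis of a stationary sequence of curves $\{X_t\}$ rests on its autocovariance operators $R_h$ and their Fourier transform, the spectral density operator $F_\omega$. The operator $R_0$ underlies principal components, and the long-run covariance $2\pi F_0$ governs inference on the mean. The whole function $\omega\mapsto F_\omega$ is needed for the dynamic principal components of Hörmann, Kidziński and Hallin (2015) [7].

Panaretos and Tavakoli (2013) [10] developed the frequency domain theory, measuring dependence by the $L^2$ norms of cumulant kernels. Within that framework, Zhu and Politis (2020) [18] smoothed the periodogram with the flat-top kernels of Politis and Romano (1995) [11]. They assume $\sum_h|h|^p\|R_h\|_2<\infty$ and a fourth-order condition in the same norm. Their Theorem 2.3 states that the IMSE at bandwidth $B_T$ is then $O(B_T^{2p})+O(B_T^{-1}T^{-1})$, which leads to the rate $T^{-2p/(2p+1)}$. They also propose a positivity correction and an empirical bandwidth rule.

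Other work uses stronger measures of dependence. Horváth, Kokoszka and Reeder (2013) [8], Berkes, Horváth and Rice (2016) [2] and Rice and Shang (2017) [12] estimate the long-run covariance under $m$-approximability, and van Delft (2020) [16] works with physical dependence measures. The closest minimax results are those of Kartsioukas, Stoev and Hsing (2023) [9], who show that lag-window estimators are rate optimal when the autocovariances decay in *trace* norm. All of these assumptions force the function
$$g(\omega)=\operatorname{tr}F_\omega$$
to be bounded.

The Hilbert–Schmidt conditions do not. They control the bias, whereas the noise level of the periodogram at $\omega$ is $g(\omega)$, of which we know only that $\int g=E\|X_0\|^2$. A band of width $B$ can therefore carry a noise level $1/B$, and the familiar variance $1/(TB)$ becomes $1/(TB^3)$. This cannot happen in a fixed finite dimension.

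In this paper we work out the consequences. We first show that Theorem 2.3 of [18] fails under its stated hypotheses, and that no estimator has a guaranteed rate under those hypotheses alone. Our main result gives the exact minimax rates for $F_\omega$, for the IMSE and for $R_h$, when $p\ge1$ and the series is Gaussian or is linear with innovations satisfying a Poincaré inequality. The exponents tend to one as $p\to\infty$. Higher-order accuracy is thus possible, but it requires a different estimator.

Our estimator combines several known devices: weighting by estimated variances (Carroll (1982) [3]), sample splitting (Schick (1986) [14]), and a selection rule and maximal function argument in the manner of Goldenshluger and Lepski (2014) [5]. The new difficulty is that distant stretches of the sample may be strongly dependent in directions that carry most of the variance. We show that they nevertheless decouple as far as the weights are concerned.

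The paper is organized as follows. Section 2 gives the framework, the negative results and the minimax rates. Section 3 constructs the estimators. Section 4 treats bandwidth choice and positivity. All proofs are in the Appendix, Section 5.

## 2 Spectral density estimation under the cumulant conditions

Let $\{X_t\}$ be strictly stationary in $L^2([0,1],\mathbb R)$ with mean zero and $E\|X_0\|^2<\infty$. We observe $X_0,\dots,X_{T-1}$. On the complexified space $H$, write $x\otimes y=\langle\cdot,y\rangle x$, and let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the Hilbert–Schmidt and operator norms. Put
$$R_h=E\,X_{t+h}\otimes X_t,\qquad F_\omega=\frac1{2\pi}\sum_{h\in\mathbb Z}R_he^{-ih\omega},\qquad \mathrm{IMSE}(\hat F)=\int_{-\pi}^{\pi}E\|\hat F_\omega-F_\omega\|_2^2\,d\omega .$$
Distances between frequencies are taken on the circle. The dependence condition of [10, 18] is the following, with the norm of $L^2([0,1]^k)$.

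**Condition C(l,k).** For $j=1,\dots,k-1$,
$$\sum_{t_1,\dots,t_{k-1}}(1+|t_j|^l)\,\|\mathrm{cum}(X_{t_1},\dots,X_{t_{k-1}},X_0)\|_2<\infty .$$

For $p\ge1$, $1\le r<\infty$ and $L\ge1$, let $\mathcal G(p,r,L)$ be the class of Gaussian series with
$$\sum_h(1+|h|)^p\|R_h\|_2\le L,\qquad \Big(\int_{-\pi}^\pi g(\omega)^r\,d\omega\Big)^{1/r}\le L. \tag{1}$$
The main case is $r=1$, where the second inequality says only that $E\|X_0\|^2\le L$. Every Gaussian series satisfying C(p,2) lies in some $\mathcal G(p,1,L)$, and it satisfies C(l,k) for all $l$ and all $k\ge3$.

Let $\mathcal P(p,r,L)$ consist of $\mathcal G(p,r,L)$ and of all series that satisfy (1) and have the form
$$X_t=\sum_{k\ge0}A_k\xi_{t-k},\qquad \sum_k\|A_k\|_2^2<\infty,\qquad \sum_k(1+k)^{1/2}\|A_k\|_\infty\le L. \tag{2}$$
Here the $A_k$ map $\ell^2$ into $L^2([0,1],\mathbb R)$. The entries of the sequences $\xi_t=(\xi_{t,i})_{i\ge1}$ are i.i.d. with mean zero and variance one, and they satisfy the Poincaré inequality $\operatorname{var}\phi(\xi_{t,i})\le L\,E\phi'(\xi_{t,i})^2$. Uniform and Laplace entries are examples.

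### 2.1 Smoothed periodogram estimates

Let $\lambda$ be a real even function, continuous at zero, with $\lambda(0)=1$ and $\sum_u\lambda(Bu)^2<\infty$ for $B>0$. Let $\tilde X_\omega=(2\pi T)^{-1/2}\sum_tX_te^{-i\omega t}$ and $P_\omega=\tilde X_\omega\otimes\tilde X_\omega$. The two estimators considered in [18] are
$$\hat F^\lambda_\omega=\frac1{2\pi}\sum_{u\in\mathbb Z}\lambda(B_Tu)\,\hat C_u\,e^{-i\omega u}. \tag{3}$$
For the smoothed periodogram, $\hat C_u=(2\pi/T)\sum_{s=1}^{T-1}P_{2\pi s/T}\,e^{2\pi isu/T}$. For the lag-window estimator, $\hat C_u$ is the sample autocovariance with divisor $T$. Both flat-top kernels and positive kernels are covered.

**Theorem 2.1.** *Let $p\ge1$ and $0<\gamma<1$. There is a Gaussian first-order autoregression with continuous curves that satisfies C(p,2), and a constant $c>0$, such that for all large $T$:*

*(a) $\mathrm{IMSE}(\hat F^\lambda)\ge c\,T^{-2\gamma}/B_T$ for every nonrandom $B_T\in[1/T,1]$;*

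*(b) the IMSE is at least $c\,T^{-2\gamma}$ for every data-dependent $B_T$, whether or not negative eigenvalues are replaced by zero.*

*The supremum of the IMSE over $\mathcal G(p,r,L)$ obeys (a) and (b) with $\gamma=1-1/r$.*

*Proof.* See Appendix.

**Remark 2.1.** With $B_T=T^{-1/(2p+1)}$ and $\gamma<1/(4p+2)$, the IMSE tends to infinity, although all hypotheses of [18, Theorem 2.3] hold. The covariance bound behind that theorem holds in $L^2([0,1]^4)$, while the IMSE integrates the covariance over a diagonal of measure zero. Taking $r=1$ in the last sentence of the theorem shows that no choice of $B_T$ makes (3) uniformly consistent.

### 2.2 Attainable rates

Some structure beyond the cumulant conditions is necessary.

**Theorem 2.2.** *For every sequence of estimators and every positive sequence $\rho_T\to0$, there is a stationary ergodic series with $|X_t(\tau)|\le1$ and $R_h=0$ for $h\neq0$, satisfying C(l,k) for all $l$ and $k$, for which $\limsup_T\mathrm{IMSE}/\rho_T=\infty$.*

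*Proof.* See Appendix.

Our main result is stated in terms of
$$b_T=T^{-1/(2p+1+2/r)},\qquad r_*=\frac{4p}{2p+1}.$$

**Theorem 2.3.** *Let $p\ge1$, $1\le r<\infty$ and $L\ge1$. Take infima over all estimators, and suprema over either $\mathcal G(p,r,L)$ or $\mathcal P(p,r,L)$. As $T\to\infty$:*

*(a) for every fixed $\omega_0$, $\ \inf\sup E\|\hat F_{\omega_0}-F_{\omega_0}\|_2^2\asymp b_T^{2p}$;*

*(b) if $r<r_*$, then $\inf\sup\mathrm{IMSE}(\hat F)\asymp b_T^{2p+1}$;*

*(c) if $r<2$, then for every fixed $h$, $\ \inf\sup E\|\hat R_h-R_h\|_2^2\asymp b_T^{2p+2}$.*

*Moreover, for every sequence of estimators and every positive $\rho_T=o(b_T^{2p+1})$, some fixed series in $\mathcal G(p,r,L)$ has $\limsup_T\mathrm{IMSE}/\rho_T=\infty$.*

*Proof.* See Appendix.

**Remark 2.2.** Since $r_*\ge4/3$, all three parts apply when $r=1$. The rates are then
$$T^{-2p/(2p+3)},\qquad T^{-(2p+1)/(2p+3)},\qquad T^{-(2p+2)/(2p+3)}.$$
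The second is slower than $T^{-2p/(2p+1)}$ for every $p\ge1$. Hence no estimator attains the rate of [18] for each Gaussian series satisfying C(p,2), even with a constant that depends on the series. The third shows that the covariance operator itself cannot be estimated at the root-$T$ rate uniformly over the class.

## 3 Reweighted periodogram estimates

Let $N$ be the largest power of two not exceeding $T/3$. Put $\omega_s=2\pi s/N$ and $\ell=\log^3T$. We transform two separated stretches of the data with different tapers:
$$V_s=\frac1{\sqrt{2\pi}}\sum_{t=0}^{N-1}v_tX_te^{-i\omega_st},\qquad U_s=\sum_{t=0}^{N-1}u_tX_{2N+t}\,e^{-i\omega_st},$$
$$v_t=\sqrt{\frac2{N+1}}\,\sin\frac{\pi(t+1)}{N+1},\qquad u_t=N^{-1/2}e^{-t/N}.$$
Both transforms are $N$-periodic in $s$. The first stretch gives periodogram ordinates, and the second gives pilot noise levels:
$$I_s=V_s\otimes V_s,\qquad a_s=\|U_s\|^2+\ell .$$
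The sine taper $v$ (Riedel and Sidorenko (1995) [13]) has little leakage. The transform of the pilot taper $u$ decays more slowly and has no zeros, so $a_s$ registers every part of $g$ that can leak into $I_s$.

### 3.1 The spectral density

Fix an integer $q\ge0$. For a frequency $\omega$ and a bandwidth $B$ in
$$\mathcal B=\{2^{-j}:j\ge0,\ 2^{-j}\ge N^{-1/2}\},$$
let $J=\{s\in\mathbb Z:\omega-B\le\omega_s\le\omega+B\}$ and $n=|J|$. For $s\in J$ put
$$x_s=\frac{\omega_s-\omega}{B},\qquad \kappa=\frac1n\sum_{s\in J}a_s,\qquad w_s=\frac{\kappa}{\kappa+a_s}.$$
With $z(x)=(1,x,\dots,x^q)^\top$ and $\Gamma=n^{-1}\sum_{s\in J}w_sz(x_s)z(x_s)^\top$, define the weighted local polynomial estimate
$$\hat F_{\omega,B}=\frac1n\sum_{s\in J}w_s\,z(0)^\top\Gamma^{-1}z(x_s)\,I_s. \tag{4}$$
Lemma 5.3 below shows that $\Gamma$ is invertible for large $T$. The estimate reproduces polynomials of degree $q$, which reduces the bias as a flat-top kernel does, and it gives little weight to noisy ordinates. The weights come from a separate stretch because weights computed from $\|V_s\|$ would be correlated with $I_s$.

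### 3.2 The autocovariances

For $R_h$ we balance variance against worst-case bias, as in Donoho (1994) [4]. For $\theta\in\mathbb C^N$ let
$$\Delta_h(\theta)=\sup_{k\in\mathbb Z}\,(1+|k|)^{-p}\,\Big|\frac1{2\pi}\sum_{s=0}^{N-1}\theta_se^{-ik\omega_s}-1_{\{k=h\}}\Big|,\qquad \Psi_a(\theta)=\sum_{s=0}^{N-1}a_s^2|\theta_s|^2+\Delta_h(\theta)^2.$$
Let $\theta(a)$ minimize the strictly convex function $\Psi_a$, and put $\tilde R_h=\sum_s\theta_s(a)I_s$. This estimator uses $p$, but not $r$ or $L$.

**Proposition 3.1.** *Let $p\ge1$, $1\le r<2$ and $h$ be fixed. Then $E\|\tilde R_h-R_h\|_2^2=O(b_T^{2p+2})$ uniformly over $\mathcal P(p,r,L)$.*

*Proof.* See Appendix.

## 4 Data-dependent bandwidth choice and positive semi-definite estimation

Since the noise level varies with $\omega$, we choose the bandwidth at each frequency. Put $\hat\sigma_B=A\kappa/\sqrt n$, where $A$ is a sufficiently large constant depending only on $q$. Define
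$$D_B=\max_{B'\in\mathcal B,\ B'\le B}\big(\|\hat F_{\omega,B}-\hat F_{\omega,B'}\|_2-\hat\sigma_B-\hat\sigma_{B'}\big)_+ ,$$
and let $\hat B$ be the largest minimizer of $D_B+\hat\sigma_B$ over $\mathcal B$.

As in [18], let $\tilde F_\omega$ be $\hat F_{\omega,\hat B}$ with its negative eigenvalues replaced by zero. This is the Hilbert–Schmidt projection onto a closed convex cone that contains $F_\omega$, so it cannot increase the error.

The accuracy of $\tilde F_\omega$ depends on the local average
$$\bar g_B(\omega)=\int_{-\pi}^{\pi}\frac{B\,g(\alpha)}{(B+|\alpha-\omega|)^2}\,d\alpha .$$

**Theorem 4.1.** *Let $1\le p\le q+1$. There are $C$ and $T_0$, depending only on $p$, $q$ and $L$, such that for every series in $\mathcal P(p,1,L)$, every $\omega$ and every $T\ge T_0$,*
$$E\|\tilde F_\omega-F_\omega\|_2^2\le C\min_{B\in\mathcal B}\Big\{B^{2p}+\frac{\bar g_B(\omega)^2+\log^6T}{TB}\Big\}.$$

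*Proof.* See Appendix.

The bound involves the square of a local average of $g$. The variance of (3) involves a local average of $g^2$ instead, and this difference is the gain from reweighting.

**Corollary 4.2.** *Let $1\le p\le q+1$ and $1\le r<\infty$. Uniformly over $\mathcal P(p,r,L)$, we have $\sup_\omega E\|\tilde F_\omega-F_\omega\|_2^2=O(b_T^{2p})$ and*
$$\mathrm{IMSE}(\tilde F)=\begin{cases}O(b_T^{2p+1})&\text{if } r<r_*,\\ O\big((\log^6T/T)^{2p/(2p+1)}\big)&\text{if } r\ge r_*.\end{cases}$$

*Proof.* See Appendix.

**Remark 4.1.** The estimator $\tilde F$ does not use $p$, $r$ or $L$. By Theorem 2.3 and Corollary 4.2, the IMSE rate $T^{-2p/(2p+1)}$ is attainable up to logarithms if and only if $r\ge r_*$. We do not determine the exact minimax IMSE in that range. For $r_*\le r<2$, Theorem 2.1 shows that (3) with the bandwidth of [18] still misses this rate by a power of $T$.

## 5 Appendix: Proofs

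The constants $c,C>0$ may depend on the fixed parameters of the statement being proved, while $C_0$ denotes absolute constants. Throughout, $T$ is large and $K=b_T^{-1/r}$, so that
$$K^2/(Tb_T)=b_T^{2p}. \tag{5}$$
We fix a smooth even function $\psi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

### 5.1 Proof of Theorem 2.1

**Lemma 5.1.** *Let $\Pi$ be an orthogonal projection, and put*
$$\mu=T^{-1}\inf_{|\alpha|\le8/T}\operatorname{tr}(\Pi F_\alpha\Pi),\qquad d=\int\|\Pi F_\omega\Pi\|_2^2\,d\omega .$$
*The IMSE is at least $c\mu^2/B_T-d$ in the setting of Theorem 2.1(a), and at least $c\mu^2-d$ in the setting of (b).*

*Proof.* Put $Y=\Pi\tilde X_{2\pi/T}$. Then $E\|Y\|^2$ is the Fejér mean of $\operatorname{tr}(\Pi F_\alpha\Pi)$ at $2\pi/T$. The Fejér kernel has mass at least $c$ on $[-1/T,1/T]$, so $E\|Y\|^4\ge(E\|Y\|^2)^2\ge cT^2\mu^2$. For any estimator,
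$$\mathrm{IMSE}(\hat F)\ge\tfrac12E\int\|\Pi\hat F_\omega\Pi\|_2^2\,d\omega-d .$$

For $|u|\le T$, the sample autocovariance equals $(\pi/T)\sum_{s=0}^{2T-1}P_{\pi s/T}e^{i\pi su/T}$. So in both versions of (3), $\Pi\hat C_u\Pi=\sum_jQ_je^{i\alpha_ju}$ for $|u|\le T$. Here all $Q_j\ge0$, and one of them is at least $(\pi/T)\,Y\otimes Y$.

For (a), choose an integer $M$ with $c/B_T\le M\le T$ and $\lambda(B_Tu)\ge1/2$ for $|u|<M$. By Parseval's identity,
$$\int\|\Pi\hat F^\lambda_\omega\Pi\|_2^2\,d\omega\ge\frac1{8\pi}\sum_{j,k}\operatorname{tr}(Q_jQ_k)\sum_{|u|<M}\Big(1-\frac{|u|}M\Big)e^{i(\alpha_j-\alpha_k)u}\ge\frac{cM}{T^2}\|Y\|^4,$$
because every term of the sum over $j,k$ is nonnegative.

For (b), removing negative eigenvalues can only increase an operator. Whatever the bandwidth, we therefore have $\int\Pi\hat F_\omega\Pi\,d\omega\ge\Pi\hat C_0\Pi\ge(\pi/T)\,Y\otimes Y$. The Cauchy–Schwarz inequality gives $\int\|\Pi\hat F_\omega\Pi\|_2^2\,d\omega\ge cT^{-2}\|Y\|^4$. ∎

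**Proof of Theorem 2.1.** The example uses the aggregation mechanism of Granger (1980) [6], which here creates long memory in the trace only. Put $\delta=1/(2p+5)$, $\nu_j=j^{-1-\gamma\delta}$ and $e_j(\tau)=\sqrt2\cos\pi j\tau$. Let
$$X_t=\sum_{j\ge1}\sqrt{\nu_j}\,\eta_{j,t}\,e_j ,$$
where the $\eta_j$ are independent Gaussian AR(1) series with variance one and coefficient $\exp(-j^{-\delta})$. The curves are continuous, since they are Gaussian and $E|X_t(\tau)-X_t(\tau')|^2\le C|\tau-\tau'|^{\gamma\delta}$. Condition C(p,2) holds because
$$\|R_h\|_2^2=\sum_j\nu_j^2e^{-2|h|j^{-\delta}}\le C|h|^{-2p-4}\sum_jj^{-2+(2p+4)\delta}\le C|h|^{-2p-4}.$$

Let $\Pi$ project onto the $e_j$ with $1/T\le j^{-\delta}\le2/T$. For these $j$, the spectral density of $\eta_j$ is at most $CT$ everywhere and at least $cT$ on $[-8/T,8/T]$. Their variances satisfy $\sum\nu_j\asymp T^{-\gamma}$ and $\max\nu_j\le CT^{-\gamma-1/\delta}$. Hence $\mu\ge cT^{-\gamma}$ and $d\le CT\sum\nu_j^2=o(T^{-2\gamma})$. Lemma 5.1 gives (a) and (b).

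For the last assertion, take $F_\omega=cT^{1/r}\psi(T\omega/16)\,\Pi/D$, where $\Pi$ is a real projection of rank $D$. Its trace has $L^r$ norm at most $L$ when $c$ is small, and $\mu\ge cT^{1/r-1}$. Both $d$ and the sum in (1) tend to zero as $D\to\infty$, so Lemma 5.1 applies again. ∎

### 5.2 The minimax lower bounds in Theorem 2.3

Write $b=b_T$, and let $\varphi$ be the $2\pi$-periodization of $K\psi((\omega-\omega_0)/b)+K\psi((\omega+\omega_0)/b)$. Its Fourier coefficients $\varphi_h=(2\pi)^{-1}\int\varphi(\omega) e^{ih\omega}d\omega$ satisfy $|\varphi_h|\le CKb(1+b|h|)^{-p-2}$.

Let $D=\lceil C_1Tb\rceil$, with $C_1\ge1$ chosen below. At least half of all symmetric $D\times D$ sign matrices have operator norm at most $C_0\sqrt D$ [17, Section 4.4]. Apply the greedy Gilbert–Varshamov argument to that half and rescale. This gives a set $\mathcal M$ of real symmetric matrices with
$$\log|\mathcal M|\ge c_0D^2,\qquad \|M\|_\infty\le\tfrac12,\qquad \|M-M'\|_2^2\ge c_0D\quad(M\ne M'),$$
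where $c_0>0$ is absolute. On a $D$-dimensional subspace, consider the Gaussian series with spectral densities
$$F^M_\omega=\frac{c_1}{2\pi D}\big\{I+\varphi(\omega)(I+M)\big\}.$$
By (5), their sums in (1) are at most $Cc_1D^{-1/2}(1+Kb^{-p})\le Cc_1$. Their traces have $L^r$ norm at most $Cc_1(1+Kb^{1/r})\le Cc_1$. So they belong to $\mathcal G(p,r,L)$ when $c_1$ is small.

Let $\mu_1\ge\dots\ge\mu_T\ge0$ be the eigenvalues of
$$\Phi=(\varphi_{t-u})_{0\le t,u<T}=\frac1{2\pi}\int\varphi(\alpha)\,y_\alpha y_\alpha^*\,d\alpha,\qquad y_\alpha=(e^{it\alpha})_{0\le t<T}.$$
On the support of $\varphi$ we have $\alpha=\pm\omega_0+x$ with $|x|\le b$. Keep the first $m=\lceil2eTb\rceil$ terms of the Taylor series of $e^{itx}$. The remainder is at most $(Tb)^m/m!\le2^{-m}$. Thus these $y_\alpha$ lie within $\sqrt T\,2^{-m}$ of one subspace of dimension at most $2m$. It follows that $\sum_{i>2m}\mu_i\le CKbT4^{-m}\le1$, and therefore
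$$\sum_i\min(1,\mu_i)\le2m+1\le C_0Tb .$$

Under $F^M$, the covariance matrix of the sample is proportional to $I+\Phi\otimes(I+M)$, where $\otimes$ now denotes the Kronecker product. Relative to the case $M=0$, its eigenvalues are $1+\zeta_j\mu_i/(1+\mu_i)$, where the $\zeta_j$ are the eigenvalues of $M$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the Kullback–Leibler divergence from the case $M=0$ is at most $C_0DTb$. This is at most $c_0D^2/4$ when $C_1$ is large. By Fano's inequality [15, Chapter 2], every procedure for identifying $M$ has average error probability at least $1/2$.

For $M\ne M'$ we have $\|F^M_\omega-F^{M'}_\omega\|_2^2\ge c\varphi(\omega)^2/D$, and $K^2/D\asymp b^{2p}$ by (5). The squared separation is therefore at least $cb^{2p}$ at $\omega_0$, and at least $cb^{2p+1}$ after integration. For $R_h$, take $\omega_0=0$. Then $\varphi_h\ge cKb$, and the squared separation is at least $cb^{2p+2}$.

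In each case, under the uniform prior on $\mathcal M$, the squared error of any estimator is at least a quarter of the squared separation with probability at least $1/2$. This proves the three lower bounds. The matching upper bounds are Corollary 4.2, with $q\ge p-1$, and Proposition 3.1. ∎

### 5.3 Proof of Theorem 2.2 and of the last assertion of Theorem 2.3

*A family for a given sample size.* Fix $T$. Let $e_1,\dots,e_D$ be distinct Walsh functions, $D\ge2$, and let the $\epsilon_t$ be i.i.d. random signs. Independently, attach to each integer a uniform score in $[0,1]$ and a uniform label in $\{1,\dots,D\}$. Let $j_t$ be the label of the integer in $[t-3T,t]$ with the highest score. Define
$$X_t^{(0)}=\epsilon_te_{j_t},\qquad X_t^{(j)}=\epsilon_te_j\quad(1\le j\le D).$$
All these series are stationary, finitely dependent and serially uncorrelated. For $j\ge1$ they are i.i.d., so their sums in C(l,k) are bounded by constants depending only on $k$.

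Let $X'$ be an independent copy of $X=X^{(0)}$. The squared $L^2$ norm of a moment kernel of $X$ equals $E\prod_i\langle X_{t_i},X'_{t_i}\rangle$, which is at most $1/D$. So a cumulant kernel of order $k$ has norm at most $C_kD^{-1/2}$, and it vanishes unless all $|t_i|\le3kT$. Any finite number of the sums in C(l,k) can thus be made at most one by taking $D$ large.

With probability at least $1/2$, the highest score in $[-3T,T-1]$ falls in $[-2T-1,0]$, and then $j_0=\dots=j_{T-1}$. Hence the law of the sample from $X^{(0)}$ dominates one half of the average of the laws from $X^{(1)},\dots,X^{(D)}$. The integrated squared distance between the spectral densities of $X^{(0)}$ and $X^{(j)}$ is $(1-1/D)/(2\pi)\ge1/(4\pi)$.

Give $X^{(0)}$ prior mass $1/2$ and each other series mass $1/(2D)$. By the triangle inequality, the integrated squared error of any estimator is then at least $d_T=1/(16\pi)$ with probability at least $1/4$. Section 5.2 gives the same conclusion for a Gaussian family, with $d_T=cb_T^{2p+1}$. Both conclusions hold for randomized estimators.

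*Passage to one series.* We use the standard device for individual lower rates; see Antos, Györfi and Kohler (2000) [1]. In both settings $\rho_T=o(d_T)$, so we can choose $T_i\uparrow\infty$ with $16^{-i}d_{T_i}\ge i\rho_{T_i}$. Place the families for the sizes $T_i$ in mutually orthogonal subspaces. In the non-Gaussian case use disjoint sets of Walsh functions, and at stage $i$ choose $D$ to control the sums with $l,k\le i$.

Draw one law from each prior, independently. Let $Z^{(i)}$ be independent series with these laws, and put $X_t=\sum_{i\ge1}2^{-i}Z_t^{(i)}$. In the Gaussian case, $X$ lies in $\mathcal G(p,r,L)$ by the triangle inequality. In the other case, $X$ is bounded by one and serially uncorrelated. It is ergodic as a factor of an i.i.d. sequence, and it satisfies every C(l,k) because cumulants of independent series add.

Compress the given estimator to the $i$th subspace and multiply it by $4^i$. This yields a randomized estimator for $Z^{(i)}$. Let $\pi_i$ be the probability, given the drawn laws, that the integrated squared error at size $T_i$ is at least $16^{-i}d_{T_i}$. Then $E\pi_i\ge1/4$, so $E\limsup_i\pi_i\ge1/4$ by the reverse Fatou lemma. For some choice of the laws, $\pi_i\ge1/8$ infinitely often. At those sizes, $\mathrm{IMSE}\ge i\rho_{T_i}/8$. ∎

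### 5.4 Two lemmas on the weights

In this subsection the series lies in $\mathcal P(p,1,L)$. Indices $s$, and distances between them, are taken modulo $N$. Put
$$g_s=E\|U_s\|^2,\qquad G_s=g_s+\ell,\qquad \Omega=\prod_{s=0}^{N-1}[G_s/2,\,2G_s].$$

*Taper bounds.* Write $\hat u(x)=\sum_tu_te^{itx}$, and define $\hat v$ likewise. Summing the geometric series gives $|\hat u(x)|^2\asymp N(1+N|x|)^{-2}$ with absolute constants. Hence
$$g_s=\int|\hat u(\alpha-\omega_s)|^2g(\alpha)\,d\alpha\asymp\int\frac{N g(\alpha)}{(1+N|\alpha-\omega_s|)^2}\,d\alpha. \tag{6}$$
The second differences of $v$, extended by zero, have absolute sum at most $C_0N^{-3/2}$. Two summations by parts give $|\hat v(x)|\le C_0|\hat u(x)|/(1+N|x|)$. Moreover,
$$E\,V_s\otimes V_{s'}=\frac1{2\pi}\int\hat v(\alpha-\omega_s)\,\overline{\hat v(\alpha-\omega_{s'})}\,F_\alpha\,d\alpha .$$
Since $(1+N|\alpha-\omega_s|)(1+N|\alpha-\omega_{s'}|)\ge1+|s-s'|$, the Cauchy–Schwarz inequality yields
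$$|E\langle V_s,V_{s'}\rangle|\le\frac{C_0\sqrt{g_sg_{s'}}}{1+|s-s'|},\qquad \|E\,V_s\otimes V_{s'}\|_2\le\frac{C}{1+|s-s'|}. \tag{7}$$
Also $|1-\sum_tv_tv_{t+h}|\le C_0|h|/N$. As $p\ge1$, this gives
$$\|EI_s-F_{\omega_s}\|_2\le C/N. \tag{8}$$

*Concentration.* For both types of series, the sample is a linear function of a sequence $\xi$ of independent standardized variables that satisfy a Poincaré inequality. This inequality tensorizes. For centered $\phi$, apply it to $|\phi|^{k/2}$ and use Hölder's inequality to get $\|\phi\|_{L^k}^2\le\|\phi\|_{L^{k/2}}^2+Ck^2\|\nabla\phi\|_{L^k}^2$. Iteration gives, for $k$ a power of two,
$$\|\phi-E\phi\|_{L^k}\le Ck\,\|\nabla\phi\|_{L^k}. \tag{9}$$
The bound extends by truncation to the infinite linear and quadratic series used below.

Take $k$ between $25\log T$ and $50\log T$. Let $Z$ be the image of $\xi$ under a Hilbert–Schmidt map of operator norm at most $\vartheta$. By (9) and Markov's inequality,
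$$\big|\,\|Z\|-(E\|Z\|^2)^{1/2}\big|\le C\vartheta\log T\quad\text{with probability at least }1-T^{-25}. \tag{10}$$
The covariance operator of the sample has norm at most $\sum_h\|R_h\|_\infty\le L$. So the maps from $\xi$ to each $U_s$, and to the whole vector $(V_s)_s$, have operator norm at most $\sqrt L$.

The next lemma is the key step. It shows that weights computed from the pilot stretch behave as if they were nonrandom.

**Lemma 5.2.** *Let $\theta:\Omega\to\mathbb C^N$ and $\sigma,C_2>0$ be nonrandom. Suppose that for all $a',a''\in\Omega$,*
$$\sum_sG_s^2|\theta_s(a')|^2\le\sigma^2,\qquad \Big(\sum_sG_s^2|\theta_s(a')-\theta_s(a'')|^2\Big)^{1/2}\le C_2\,\sigma\max_s\frac{|a'_s-a''_s|}{G_s}.$$
*For $T\ge T_0(L,C_2)$, with probability at least $1-T^{-20}$, the pilot vector $a$ lies in $\Omega$ and*
$$\Big\|\sum_s\theta_s(a)(I_s-EI_s)\Big\|_2\le C_0\sigma .$$

*Proof.* **Step 1: decoupling.** We construct a decomposition $U=U^\circ+U'$ and a copy $V^*$ of $V$ with three properties:

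- (i) $U^\circ$ is independent of $U'$, and it is also independent of $V^*$;
- (ii) each $U'_s$ has a covariance operator of norm at most $C/N$;
- (iii) $E\|V_s-V^*_s\|^2\le C/N$.

The trace $E\|U'_s\|^2$ need not be small.

In case (2), let $U^\circ$ be the part of $U$ generated by the innovations at times $t\ge N$, and take $V^*=V$. The map defining $U'_s$ has norm at most $\sum_{k>N}\|A_k\|_\infty\le LN^{-1/2}$, which proves (ii).

In the Gaussian case, put $Y=(X_{2N},\dots,X_{3N-1})$. Let $Y^\circ$ be its projection onto those eigenvectors of its covariance operator whose eigenvalues exceed $1/N$. Let $U^\circ$ and $U'$ be the transforms of $Y^\circ$ and $Y-Y^\circ$. They are independent, and (ii) holds. By Young's convolution inequality, the cross-covariance of $V_s$ and $Y$ has Hilbert–Schmidt norm at most $\sum_{|h|>N}\|R_h\|_2\le L/N$. The regression $V^\circ=E(V\mid Y^\circ)$ therefore satisfies $E\|V^\circ_s\|^2\le N(L/N)^2$. Now put $V^*=V-V^\circ+\tilde V^\circ$, where $\tilde V^\circ$ is a copy of $V^\circ$ independent of everything else. Then $V^*$ has the law of $V$, and (i) and (iii) hold.

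**Step 2: replacement.** Put
$$a_s^\circ=\|U^\circ_s\|^2+E\|U'_s\|^2+\ell ,$$
which is a function of $U^\circ$ alone. Then
$$a_s-a_s^\circ=2\operatorname{Re}\langle U^\circ_s,U'_s\rangle+\|U'_s\|^2-E\|U'_s\|^2 .$$
Apply (10) to $U_s$, $U_s^\circ$, $U_s'$, $V_s$ and $V_s-V_s^*$, and, conditionally on $U^\circ$, to the inner product above. Write $\varepsilon_T=\ell^{-1/2}\log T$, which tends to zero. Outside an event of probability $CT^{-24}$, we obtain $a,a^\circ\in\Omega$ and, for all $s$,
$$|a_s-a_s^\circ|\le\frac{C\varepsilon_TG_s}{\sqrt N},\qquad \|V_s\|^2\le CG_s,\qquad \|V_s-V_s^*\|\le\frac{C\varepsilon_T\sqrt{G_s}}{\sqrt N}.$$
With $I^*_s=V_s^*\otimes V_s^*$, it follows that $\|I_s-EI_s\|_2\le CG_s$ and $\|I_s-I_s^*\|_2\le C\varepsilon_TG_s/\sqrt N$. The two hypotheses on $\theta$ and the Cauchy–Schwarz inequality now give
$$\Big\|\sum_s\theta_s(a)(I_s-EI_s)-S\Big\|_2\le C\varepsilon_T\sigma,\qquad\text{where } S=\sum_s\theta_s(a^\circ)(I_s^*-EI_s).$$

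**Step 3: nonrandom weights.** Condition on $U^\circ$, with $a^\circ\in\Omega$. The weights $\theta_s=\theta_s(a^\circ)$ are then constants, and $V^*$ has the law of $V$, so we drop the star. For a Gaussian series, Isserlis' formula, the identity $\overline{V_s}=V_{-s}$ and (7) give
$$E\|S\|_2^2\le\sum_{s,s'}|\theta_s||\theta_{s'}|\big\{|E\langle V_s,V_{s'}\rangle|^2+\|E\,V_s\otimes V_{-s'}\|_2^2\big\}\le C_0\sigma^2+C\sigma^2/\ell^2 .$$
In case (2), write $V_s=\sum_i\xi_iy_{s,i}$. The fourth cumulant adds at most
$$C\sum_i\Big(\sum_s|\theta_s|\,\|y_{s,i}\|^2\Big)^2\le C\sum_s|\theta_s|^2E\|V_s\|^2\le C\sigma^2/\ell ,$$
where we used $\sum_s\|y_{s,i}\|^2\le L$. In both cases $E\|S\|_2\le C_0\sigma$ for large $T$.

The gradient of $\|S\|_2$ with respect to $\xi$ has norm at most $2\sqrt L\,\|Z\|$, where $Z=(\theta_sV_s)_s$. We have $E\|Z\|^2\le C\sigma^2/\ell$, and the map defining $Z$ has norm at most $C\sigma/\ell$. Two applications of (9) give
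$$\big\|\,\|S\|_2-E\|S\|_2\big\|_{L^k}\le Ck\big(\sigma\ell^{-1/2}+k\sigma\ell^{-1}\big)\le C\varepsilon_T\sigma .$$
Markov's inequality completes the proof. ∎

The exceptional events are negligible in mean square. Each estimator in Section 3 is a combination of the $I_s$ whose coefficients have absolute sum at most $C\sqrt T$. For (4) this follows from Lemma 5.3 below, and for $\tilde R_h$ from $\Psi_a(\theta(a))\le\Psi_a(0)\le1$. Since $g_s\le CT$, (9) gives $E\max_s\|V_s\|^8\le CT^5$. By the Cauchy–Schwarz inequality, an event of probability $T^{-19}$ contributes $O(T^{-2})$ to the risk.

**Lemma 5.3.** *There are $n_0$ and $c_q>0$, depending only on $q$, with the following property. Let $n\ge n_0$ points $x_s\in[-1,1]$ be at least $1/n$ apart. Let $w_s\ge0$, with $w_s\ge1/3$ for at least half of the points. Then $n^{-1}\sum_sw_sz(x_s)z(x_s)^\top\ge c_qI$.*

*Proof.* Let $f$ be a polynomial of degree at most $q$ whose coefficient vector has unit length. By the Remez inequality, there is $\epsilon=\epsilon(q)>0$ such that $\{x\in[-1,1]:|f(x)|\le\epsilon\}$ has measure at most $1/8$. This set has at most $q+1$ components, so it contains at most $n/8+q+1\le n/4$ of the points. Therefore $n^{-1}\sum_sw_sf(x_s)^2\ge\epsilon^2/12$. ∎

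### 5.5 Proof of Theorem 4.1

Fix $\omega$ and $B\in\mathcal B$. At least half of the $s\in J$ have $a_s\le2\kappa$, and hence $w_s\ge1/3$. Lemma 5.3 gives $\Gamma\ge c_qI$, so the coefficients in (4) are at most $C/n$ in absolute value.

*Bias.* On $|x|\le B$, approximate $e^{-ihx}$ by its Taylor polynomial of degree $q$ when $|h|B\le1$, and by zero otherwise. The error is at most $(|h|B)^p$, because $p\le q+1$. By (1), $F$ is therefore within $CB^p$ of an operator-valued polynomial of degree $q$ on the window. Since (4) reproduces such polynomials, (8) gives
$$\|\hat F_{\omega,B}-F_\omega\|_2\le\beta_B+\frac{\sqrt{q+1}}{c_q}\max_{0\le j\le q}\Big\|\frac1n\sum_{s\in J}w_sx_s^j(I_s-EI_s)\Big\|_2,\qquad \beta_B=C(B^p+N^{-1}).$$

*Noise.* Put $\bar G=n^{-1}\sum_{s\in J}G_s$ and $\theta_s(a)=n^{-1}w_sx_s^j1_{\{s\in J\}}$. On $\Omega$ we have $\bar G/2\le\kappa\le2\bar G$ and $G_sw_s\le2\kappa$. If every $\log a_s$ changes by at most $\eta$, then $\log w_s$ changes by at most $2\eta$. So Lemma 5.2 applies with $\sigma=4\bar G/\sqrt n$ and an absolute constant $C_2$.

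Take $A=8C_0\sqrt{q+1}/c_q$, with $C_0$ from Lemma 5.2. By a union bound, with probability at least $1-T^{-19}$ we have $a\in\Omega$ and
$$\|\hat F_{\omega,B}-F_\omega\|_2\le\beta_B+\hat\sigma_B\quad\text{for all }B\in\mathcal B. \tag{11}$$

*Selection.* Since $\beta_B$ increases with $B$, (11) implies $D_B\le2\beta_B$. For every $B\in\mathcal B$, the definitions of $D_B$ and $\hat B$ give
$$\|\hat F_{\omega,\hat B}-\hat F_{\omega,B}\|_2\le D_{\hat B}+\hat\sigma_{\hat B}+D_B+\hat\sigma_B\le2(D_B+\hat\sigma_B).$$
Thus $\|\tilde F_\omega-F_\omega\|_2\le5\beta_B+3\hat\sigma_B$.

Finally, average the kernel in (6) over $s\in J$. The average is at most $C/B$ when $|\alpha-\omega|\le2B$, and at most $C/(N|\alpha-\omega|^2)$ otherwise. Hence $\bar G\le C\bar g_B(\omega)+\ell$. Since $\hat\sigma_B\le2A\bar G/\sqrt n$ and $n\asymp TB$, the theorem follows. ∎

### 5.6 Proof of Corollary 4.2

Theorem 4.1 applies because $\mathcal P(p,r,L)\subset\mathcal P(p,1,2\pi L)$. Hölder's inequality gives $\bar g_B\le CB^{-1/r}$. Taking $B\asymp b_T$ and using (5), we obtain the pointwise bound $Cb_T^{2p}$.

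We also have $\bar g_B\le Cg^*$, where $g^*$ is the Hardy–Littlewood maximal function of $g$. Put $y=g^*(\omega)+\ell$. When $y\le K$, choose $B\asymp(y^2/T)^{1/(2p+1)}$; the latter quantity lies between $T^{-1/3}$ and $b_T$. Together with the pointwise bound, this gives for every $\omega$
$$E\|\tilde F_\omega-F_\omega\|_2^2\le Cb_T^{2p}\min(1,y/K)^{r_*}\le CT^{-2p/(2p+1)}y^{r_*}. \tag{12}$$

Suppose $r<r_*$. The weak maximal inequality $|\{g^*>t\}|\le Ct^{-r}$ gives
$$\int\min(1,y/K)^{r_*}\,d\omega\le CK^{-r}+C(\ell/K)^{r_*}\le Cb_T ,$$
so the IMSE is $O(b_T^{2p+1})$.

Suppose $r\ge r_*$. Since $r_*>1$, the strong maximal inequality gives $\int y^{r_*}d\omega\le C\ell^{r_*}$. The second bound in (12) then gives the claim. ∎

### 5.7 Proof of Proposition 3.1

Let $\Psi_G$ denote $\Psi_a$ with $a_s$ replaced by $G_s$, and put $\sigma^2=16\min\Psi_G$. For $a'\in\Omega$ we have $\Psi_G/4\le\Psi_{a'}\le4\Psi_G$. Hence $\Psi_G(\theta(a'))\le\sigma^2$.

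Let $\theta'=\theta(a')$ and $\theta''=\theta(a'')$ with $a',a''\in\Omega$, and put $\eta=\max_s|a_s'-a_s''|/G_s$. Strong convexity of $\Psi_{a'}$ and minimality of $\theta''$ give
$$\sum_sa_s'^2|\theta'_s-\theta''_s|^2\le\sum_s(a_s'^2-a_s''^2)(|\theta''_s|^2-|\theta'_s|^2)\le8\eta\sigma\Big(\sum_sG_s^2|\theta'_s-\theta''_s|^2\Big)^{1/2}.$$
So Lemma 5.2 applies with $C_2=32$. By (1), $\|\sum_s\theta_sF_{\omega_s}-R_h\|_2\le L\Delta_h(\theta)$. Together with (8), this yields
$$E\|\tilde R_h-R_h\|_2^2\le C\sigma^2+O(T^{-2}).$$
It remains to exhibit weights $\theta$ with $\Psi_G(\theta)\le Cb_T^{2p+2}$.

We use a Calderón–Zygmund decomposition. Take $q=\lceil p\rceil$, and take $n_0$ in Lemma 5.3 to be a power of two. By (6) and Jensen's inequality, $\sum_sg_s^r\le CN$. Among the dyadic blocks of $\{0,\dots,N-1\}$ of size at least $n_0$, select the maximal blocks $Q$ on which the average of $g_s$ exceeds $K$. Then:

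- the average of $g_s$ over each $Q$ is at most $2K$;
- $\sum_Q|Q|\le CNK^{-r}=CNb_T$;
- $g_s\le n_0K$ outside the selected blocks.

Put $\chi_s=1$ outside the blocks. Map each block $Q$ affinely onto points $x_s$ spanning $[-1,1]$. Put $w_s=1_{\{g_s\le4K\}}$, which equals one on at least half of $Q$. Let $\Gamma_Q$ be the corresponding matrix of Lemma 5.3, and let $\bar z$ be the average of $z(x_s)$ over $Q$. Set $\chi_s=w_sz(x_s)^\top\Gamma_Q^{-1}\bar z$ for $s\in Q$. Then $|\chi_s|\le C$, and $\sum_{s\in Q}(\chi_s-1)f(s)=0$ for every polynomial $f$ of degree at most $q$.

Take $\theta_s=(2\pi/N)\chi_se^{ih\omega_s}$. Since $g_s\le CK$ wherever $\chi_s\neq0$, and $r<2$,
$$\sum_sG_s^2|\theta_s|^2\le C\,\frac{K^{2-r}+\ell^2}{N}\le Cb_T^{2p+2}.$$
Polynomial approximation on each block, as in Section 5.5, gives
$$\Big|\frac1N\sum_s(\chi_s-1)e^{i(h-k)\omega_s}\Big|\le C|h-k|^p\sum_Q\Big(\frac{|Q|}N\Big)^{p+1}\le C(1+|k|)^p\,b_T^{p+1}.$$
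Finally, $N^{-1}\sum_se^{i(h-k)\omega_s}$ equals one when $k\equiv h$ modulo $N$, and zero otherwise. Hence $\Delta_h(\theta)\le C(b_T^{p+1}+N^{-p})\le Cb_T^{p+1}$, which completes the proof. ∎
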